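\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The resolution limit of collective decision-making on dynamic networks with bounded weighted degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A group can recognize the better of two options even when its members can barely tell them apart. How small can the difference in value be, and does it help if the network changes over time? We answer both questions for introspection dynamics with local social influence. We assume that the options have equal influence strengths, the selection intensity is fixed, weighted degrees are bounded, and network changes are independent of the choices made. Below an explicit threshold of social coupling, no population resolves a vanishing difference. Above it, the best static network of $N$ individuals resolves a difference of order $1/N$, whereas the best dynamic network resolves a difference between $e^{-C\sqrt N}$ and $e^{-c\sqrt N}$, for constants $C>c>0$. Two specially designed weighted networks, alternating after long random durations, attain this scale. That nothing does better follows from a general stability theorem. For any monotone update rule on $N$ binary variables, with noise bounded below and the total influence of each individual bounded above, changing the choice probabilities by $\Delta$ changes the law of the population by at most $\Delta e^{C\sqrt N}$, at all times. Bounds based on mixing times or on the number of states give only $\Delta e^{CN}$. The exponent $\sqrt N$ is optimal.
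\end{abstract}

\end{frontmatter}

\section{Introduction}

A central reason to decide collectively is accuracy. Insect colonies, committees and robot swarms all face options whose values are too close for one noisy individual to rank reliably. Social influence can turn a faint individual preference into a clear majority. A basic figure of merit is therefore the \emph{resolution} of a population: the smallest difference in value for which the better option wins by a fixed margin.

Liu and Chen~\cite{LC} recently proposed a model in which this can be studied on both static and dynamic networks. Individuals add the influence of their neighbors to the intrinsic value of each option and revise their choices by introspection dynamics~\cite{CGH}, which for two options is the logit rule~\cite{Blume}. The network switches at random among several configurations, as in~\cite{SMP}. Liu and Chen computed the frequency of each option to first order in the selection intensity. At that order a dynamic network acts like a static network with the time-averaged degree, and the population size plays no role. Their formula thus leaves open how accurate a large population can be.

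General results on sensitivity leave a wide gap. Under detailed balance, the response to a bias in energy is at most proportional to the number of units. Without detailed balance, the number of states of the whole system limits both hypothesis testing~\cite{HC} and stationary response~\cite{OH}. Owen and Horowitz~\cite{OH} showed that $N$ binding sites can have sensitivity exponential in $N$, through a mechanism called nested hysteresis, when the transition rates are unrestricted. Perturbation bounds based on mixing times~\cite{Mit} are also exponential in $N$ in our setting. The related coin problem asks how small a bias can be detected by a machine with few states~\cite{BV,St,BGZ}, but a population has $2^N$ states. None of these results decides where the truth lies, between $1/N$ and $e^{-CN}$, when every individual is noisy, conformist and of limited influence.

We show that the answer is a third scale. Throughout, the two options have the same influence strength, the selection intensity is fixed, weighted degrees are bounded, and the network changes exogenously. The contributions are as follows.

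(1) We prove a stability theorem for all monotone update rules with noise bounded below and individual influence bounded above. A perturbation of size $\Delta$ moves the law of the population by at most $\Delta e^{C\sqrt N}$, uniformly in time. The rule may vary arbitrarily with time, and the population may need time $e^{cN}$ to mix. In particular, no dynamic network resolves a difference below $e^{-C\sqrt N}$.

(2) We prove that this limit is attained, up to the constant in the exponent, whenever the social coupling exceeds an explicit threshold. The construction uses two weighted undirected networks, the switching rule of~\cite{LC}, and expected durations exponential in $\sqrt N$. Hence the stability theorem is sharp.

(3) We complete the comparison. Above the threshold, the best static resolution is of order $1/N$. Below it, neither static nor dynamic networks resolve a vanishing difference.

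Section~\ref{s2} describes the model. Section~\ref{s3} treats static networks, and Section~\ref{s4} treats dynamic networks. Section~\ref{s5} discusses the results and their limits. All proofs are in Appendix~A.

\section{Evolutionary model and the resolution of a population}\label{s2}

We use the model of~\cite{LC}. There are $N\ge2$ individuals on an undirected graph with weights $\omega_{ij}=\omega_{ji}\ge0$, $\omega_{ii}=0$, and weighted degrees $d_i=\sum_j\omega_{ij}$. The state is $\mathbf s\in\{0,1\}^N$, where $s_i=1$ means option $A$ and $s_i=0$ means option $B$. States are ordered coordinatewise. The frequency of $A$ is $f_A(\mathbf s)=N^{-1}\sum_is_i$. Individual $i$ perceives the utilities
\[
U_i(A)=\Pi_A\Bigl(1+k_A\sum_j\omega_{ij}s_j\Bigr),\qquad
U_i(B)=\Pi_B\Bigl(1+k_B\sum_j\omega_{ij}(1-s_j)\Bigr).
\]
In each step a uniformly chosen individual $i$ revises. It ends the step with option $A$ with probability $p_i(\mathbf s)=1/(1+e^{-\beta(U_i(A)-U_i(B))})$, where $\beta$ is the selection intensity.

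To measure discrimination, we let the options differ only in intrinsic value:
\[
k_A=k_B=k,\qquad \Pi_A=\Pi+\eps/2,\qquad \Pi_B=\Pi-\eps/2,\qquad 0\le\eps\le\Pi .
\]
A network is \emph{admissible} if it is connected and $d_i\le D$ for all $i$. The parameters $\beta,k,\Pi,D>0$ do not depend on $N$. With $\sigma_j=2s_j-1$, the rule becomes
\begin{equation}\label{rule}
p_i(\mathbf s)=\frac12+\frac12\tanh\Bigl(\sum_jJ_{ij}\sigma_j+h_i\Bigr),\qquad
J_{ij}=\frac{\beta k\Pi}{2}\omega_{ij},\quad h_i=\frac{\beta\eps}{4}(2+kd_i).
\end{equation}
Define the \emph{social coupling} $\Theta$ and a constant $\bar h$ by
\[
\Theta=\beta k\Pi D/2,\qquad \bar h=\beta(2+kD)/4 .
\]
The degree bound is equivalent to $\sum_jJ_{ij}\le\Theta$, and it gives $\beta\eps/2\le h_i\le\bar h\eps$. For $\theta>1$, we write $m_\theta$ for the positive solution of $m=\tanh(\theta m)$.

A dynamic network consists of admissible networks $G_1,\dots,G_L$, with $L\ge2$, and expected durations $t_1,\dots,t_L>1$. After each revision on $G_\delta$, the network is replaced with probability $1/t_\delta$ by one of the others, chosen uniformly. The stationary mean of $f_A$ is denoted by $\bar f_A$ on a static network and by $\langle f_A\rangle$ on a dynamic one. Both equal $1/2$ at $\eps=0$ by symmetry. Both are nondecreasing in $\eps$, because $p_i$ is nondecreasing in $\eps$ and in $\mathbf s$.

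Fix a margin $\alpha>0$. The \emph{static resolution} $\eps_{\rm stat}(N)$ is the infimum of the $\eps$ for which some admissible network on $N$ individuals has $\bar f_A\ge1/2+\alpha$. The \emph{dynamic resolution} $\eps_{\rm dyn}(N)$ is defined in the same way, using $\langle f_A\rangle$ and allowing any $L$ and any durations. A network cannot encode which option is better: if the two values are exchanged, the same network gives $B$ the same margin.

\section{Resolution of collective decisions in static networks}\label{s3}

On a static network the dynamics is reversible. The following benchmark is a consequence of classical facts about the Ising model.

\begin{theorem}\label{T1}
Every admissible network satisfies $\bar f_A\le\frac12+\frac12\bar hN\eps$. If $\Theta>1$ and $0<\alpha<m_\Theta/2$, there is a constant $C$ such that, for all large $N$, the complete graph with weights $D/(N-1)$ has $\bar f_A\ge\frac12+\alpha$ at $\eps=C/N$.
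\end{theorem}

\noindent\textbf{Remark 1.} The proof is in Appendix~A. A static population can at best add up the $N$ small biases of its members. The bound $m_\Theta/2$ on the margin is the lead of the majority in the ordered state of the complete graph.

\section{Resolution of collective decisions in dynamic networks}\label{s4}

\subsection{A limit for all monotone update rules}

Our first main result does not depend on the form of Eq.~\eqref{rule}. An \emph{update rule} is a family of functions $p_{t,i}:\{0,1\}^N\to[0,1]$. In step $t$, a uniformly chosen individual $i$ adopts $A$ with probability $p_{t,i}(\mathbf s)$ and adopts $B$ otherwise. For constants $\kappa\in(0,1/2)$ and $\Gamma\ge0$, consider the following conditions.
\begin{itemize}
\item[(C1)] \emph{Monotonicity:} each $p_{t,i}$ is nondecreasing in $\mathbf s$.
\item[(C2)] \emph{Noise:} $\kappa\le p_{t,i}\le1-\kappa$.
\item[(C3)] \emph{Bounded influence:} $\sum_i|p_{t,i}(\mathbf s)-p_{t,i}(\mathbf s')|\le\Gamma$ whenever $\mathbf s$ and $\mathbf s'$ differ in one coordinate.
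\end{itemize}

\begin{theorem}\label{T2}
There is a constant $C=C(\kappa,\Gamma)$ with the following property. Let $p$ satisfy (C1)--(C3), and let $p'$ be any update rule with $|p'_{t,i}(\mathbf s)-p_{t,i}(\mathbf s)|\le\Delta$ for all $t,i,\mathbf s$. If the two processes have the same initial law, then at every time their laws are within total variation distance
\[
\Delta\,e^{C\sqrt N}.
\]
\end{theorem}

\noindent\textbf{Remark 2.} The proof, given in Appendix~A, balances two facts. First, a large response forces many ordered copies of the process to remain distinct at the same time. Second, among $j+1$ ordered copies, two differ in at most $N/j$ individuals, so noise merges some pair within roughly $e^{CN/j}$ steps. The two effects meet at $j\approx\sqrt N$. The use of collisions between trajectories is inspired by work on the coin problem~\cite{BV,St}, where the induction is on the number of states. Ours is on the length of an ordered chain. We keep track of time scales to avoid a logarithmic loss at each level, in the spirit of Rossman's bound for formulas~\cite{Ros}.

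\begin{corollary}\label{C1}
There is a constant $C$, depending only on $\Theta$, such that every dynamic network satisfies
\[
\langle f_A\rangle\le\frac12+\frac{\bar h\eps}{2}\,e^{C\sqrt N}.
\]
If $\Theta<1$, the factor $e^{C\sqrt N}$ can be replaced by $1/(1-\Theta)$. Starting from uniformly random options, both bounds also hold for $\E f_A$ at every time, along any sequence of admissible networks chosen independently of the initial options and the revisions.
\end{corollary}

\subsection{Two alternating networks attain the limit}

\begin{theorem}\label{T3}
Let $\Theta>1$ and $0<\alpha<m_\Theta/2$. There are constants $c,C>0$ such that, for all large $N$, there exist two admissible networks $G_1,G_2$ and expected durations $t_1,t_2\le e^{C\sqrt N}$ for which
\[
\langle f_A\rangle\ge\frac12+\alpha\qquad\text{whenever }\ e^{-c\sqrt N}\le\eps\le\Pi .
\]
\end{theorem}

\noindent\textbf{Remark 3.} The construction is given in Appendix~A. It divides the population into about $\sqrt N$ communities of about $\sqrt N$ members. In each network, some communities are cohesive and keep their opinions, while others are loose and follow them. Alternation thus passes information in one direction although every link is reciprocal. The communities form a cascade in which each stage multiplies a small bias by a constant factor.

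Several ingredients are borrowed. Computing with bundles of noisy elements goes back to von Neumann~\cite{vN}. Copying a bit by softening and hardening a bistable element appears in~\cite{KL}, and periodic driving is used to simulate automata in~\cite{MZYZ}. The cascade is modeled on nested hysteresis~\cite{OH}. Here these ideas must be realized with identical individuals, one revision rate, positive links, and no built-in distinction between the options.

\medskip
Theorems~\ref{T1} and~\ref{T3} and Corollary~\ref{C1} give the resolution law.

\begin{corollary}\label{C2}
If $\Theta>1$ and $0<\alpha<m_\Theta/2$, there are constants $c,C>0$ such that, for all large $N$,
\[
\frac cN\le\eps_{\rm stat}(N)\le\frac CN,\qquad
e^{-C\sqrt N}\le\eps_{\rm dyn}(N)\le e^{-c\sqrt N}.
\]
If $\Theta<1$, both resolutions are at least $2\alpha(1-\Theta)/\bar h$, for all $N$ and all $\alpha>0$.
\end{corollary}

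\noindent\textbf{Remark 4.} Equivalently, for $\Theta>1$ and these margins, the smallest population that resolves a small difference $\eps$ has size of order $1/\eps$ on static networks and of order $\log^2(1/\eps)$ on dynamic networks.

\section{Discussion}\label{s5}

Under weak selection, switching between networks only averages their degrees~\cite{LC}. Once the social coupling exceeds one, switching changes the scale of what a population can detect. A static network pools evidence across individuals. A dynamic network can also store an intermediate verdict and use it as evidence for a slower one. Each stored verdict needs a community large enough to protect it from noise, and this cost produces the exponent $\sqrt N$.

Theorem~\ref{T2} shows that the cost cannot be avoided by using more networks or a cleverer schedule. It also covers directed links, heterogeneous individuals, imitation with mutation, and group interactions, provided that (C1)--(C3) hold. It can be read as a robustness statement: in such a model, errors much smaller than $e^{-C\sqrt N}$ in the choice probabilities never affect the distribution of the state appreciably, however slowly the model mixes.

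The networks of Theorem~\ref{T3} are designed, weighted and slowly switching, and we make no claim about typical networks. We have not determined whether unweighted networks or bounded durations reach the same scale. The critical case $\Theta=1$ and the best constant in the exponent also remain open. Finally, contrarian individuals violate (C1), and networks that respond to the current choices are outside Corollary~\ref{C1}. It would be interesting to know how far either feature can improve the resolution.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A}

We use two standard facts. The first is \emph{monotone coupling}. Suppose that two rules satisfy $p\le p'$ and that one of them is monotone. If both processes revise the same individual and compare their probabilities with the same uniform number, then an initial order $\mathbf s\le\mathbf s'$ is preserved.

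The second is \emph{Curie--Weiss concentration}, a consequence of Stirling's formula~\cite{Ellis}. Give $\sigma\in\{\pm1\}^\ell$ probability proportional to $e^{\theta\ell m^2/2}$, where $m=\ell^{-1}\sum_i\sigma_i$ and $\theta>1$. For each $\xi>0$ there is $c>0$ such that $\P(\,||m|-m_\theta|\ge\xi)\le e^{-c\ell}$ for large $\ell$.

\section*{Proof of Theorem~\ref{T1}}

By detailed balance, the stationary law is proportional to $\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i)$. Hence
\[
\frac{d\bar f_A}{d\eps}=\operatorname{Cov}\Bigl(f_A,\ \sum_i\frac{\beta(2+kd_i)}4\sigma_i\Bigr)\le\frac12\,\bar hN ,
\]
which proves the first claim. On the complete graph with $\eps=0$, the stationary weights differ from the Curie--Weiss weights with $\theta=\Theta$ by a bounded even function of $m$ in the exponent. So $m$ converges in law to $\pm m_\Theta$ with equal probabilities. Taking $\eps=\lambda/(\bar hN)$ multiplies the weights by $e^{\lambda m}$. Thus $\bar f_A\to\frac12+\frac12m_\Theta\tanh(\lambda m_\Theta)$, which exceeds $\frac12+\alpha$ for a large constant $\lambda$. \qed

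\section*{Proof of Theorem~\ref{T2}}

Constants in this proof depend only on $\kappa$ and $\Gamma$. We may assume $\Delta\le\kappa/3$, since otherwise the claim is trivial for large $C$. We may also assume that the initial state is deterministic. Put $n=\lceil\sqrt N\rceil$.

\subsection*{Step 1. Reduction to pivotal steps}

Fix $q\in[1/3,2/3]$. In step $t$, draw independently a uniform individual $i_t$, a uniform number $R_t\in[0,1]$, and a bit $x_t$ with $\P(x_t=1)=q$. Define a random map $\Phi_t(\mathbf s,x)$ that changes only coordinate $i_t$. If $R_t\le2\kappa$, this coordinate becomes $x$. Otherwise it becomes $1$ exactly when $R_t\le\kappa+p_{t,i_t}(\mathbf s)$. The map is nondecreasing in $\mathbf s$ and in $x$. The process
\[
\mathbf z(t)=\Phi_t(\mathbf z(t-1),x_t)
\]
follows the rule $p+2\kappa(q-\frac12)$.

Call a step $u\le t$ \emph{pivotal at time $t$} if the choices $x_u=0$ and $x_u=1$, with all other random variables unchanged, give different states $\mathbf z(t)$. A step that has ceased to be pivotal never becomes pivotal again. Let $V(t)$ be the number of steps pivotal at time $t$. We shall prove
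\begin{equation}\label{goal}
\E V(t)\le e^{C\sqrt N}\qquad\text{for all $t$ and all $q\in[1/3,2/3]$.}
\end{equation}

This implies the theorem. Write $|\mathbf z|=\sum_iz_i$. Differentiating in $q$ (the Margulis--Russo formula) gives
\[
\frac{d}{dq}\E|\mathbf z(t)|=\sum_{u\le t}\Bigl(\E\bigl[\,|\mathbf z(t)|\,\big|\,x_u=1\bigr]-\E\bigl[\,|\mathbf z(t)|\,\big|\,x_u=0\bigr]\Bigr)\le N\,\E V(t).
\]
The values $q=\frac12\pm\frac{\Delta}{2\kappa}$ give processes $\mathbf z^\pm$ with the monotone rules $p\pm\Delta$. By monotone coupling, both processes in the theorem lie between $\mathbf z^-$ and $\mathbf z^+$. They differ at time $t$ with probability at most $\E|\mathbf z^+(t)|-\E|\mathbf z^-(t)|\le(N\Delta/\kappa)e^{C\sqrt N}$. Increasing $C$ absorbs the factor $N/\kappa$.

\subsection*{Step 2. Ladders}

A \emph{$j$-ladder} is a chain of distinct states $\mathbf v_0<\mathbf v_1<\dots<\mathbf v_j$, one of which is marked. Its $j$ consecutive pairs are its \emph{links}. Start a ladder at a time $t_0$, and apply the maps $\Phi_t(\cdot,x_t)$, $t>t_0$, to all its states. The weak order is preserved. A link \emph{closes} when its two states become equal, and then stays closed. Let $\zeta$ be the first time that some link is closed, with $\zeta=\infty$ if $j=0$.

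\begin{lemma}\label{Lclose}
There are a constant $C_1$ and nonnegative integers $r_j\le C_1N/j$, for $1\le j\le n$, such that every $j$-ladder satisfies $\P(\zeta\le t_0+2^{r_j})\ge1/2$.
\end{lemma}

\begin{proof}
Some link has Hamming length at most $N/j$. When this link has length $a\ge1$, the next step shortens it by one with probability at least $2\kappa a/N$. By (C3), the step lengthens it with probability at most $\Gamma a/N$. So, with probability at least $c_0=\kappa/(2\kappa+\Gamma)$, the length changes within $\lceil N/(2\kappa)\rceil$ steps and its first change is a decrease. The link therefore closes within $N\lceil N/(2\kappa)\rceil$ steps with probability at least $c_0^{N/j}$. Repeat this trial $\lceil c_0^{-N/j}\rceil$ times, each time with a currently shortest link. Some link closes with probability at least $1-e^{-1}$. The total number of steps is $2^{O(N/j)}$, because $\log N=O(N/j)$ for $j\le n$.
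\end{proof}

For a ladder, let $\mathbf z(t)$ be the trajectory of its marked state, and let $V(t)$ count the steps in $(t_0,t]$ that are pivotal at time $t$ for this trajectory. Given an integer $r\ge0$, call a time $t$ \emph{allowed} if $t_0\le t\le t_0+2^r$ and $t<\zeta$. Let $V^*$ be the maximum of $V(t)$ over allowed times, and put
\[
K_j(r)=1+\sup\E V^* .
\]
The supremum is over all starting times and all $j$-ladders. Clearly $1\le K_j(r)\le1+2^r$.

\begin{lemma}\label{Ltail}
Every $j$-ladder satisfies $\P(V^*\ge y)\le2^{1-y/(2K_j(r))}$ for all $y>0$. Moreover, $K_j(r)\le2K_j(r_j)$ for $1\le j\le n$ and all $r$.
\end{lemma}

\begin{proof}
Let $g=\lfloor2K_j(r)\rfloor-1$, so that $g>2(K_j(r)-1)$. By Markov's inequality, $\P(V^*\ge g)\le1/2$ for every $j$-ladder. Put $\tau_0=t_0$. Let $\tau_{l+1}$ be the first allowed time $t$ at which $g$ of the steps in $(\tau_l,t]$ are pivotal, and let it be $\infty$ if there is none. These are stopping times. Restarting the ladder at $\tau_l$ gives $\P(\tau_l<\infty)\le2^{-l}$. The count increases by at most one per step, and pivotality is never regained. So $\tau_l=\infty$ implies $V^*<lg$. Taking $l=\lfloor y/g\rfloor$ proves the first claim.

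For the second claim, cut time into blocks of $2^{r_j}$ steps. At an allowed time, the number of pivotal steps in a block is at most the value of $V^*$, with horizon $2^{r_j}$, for the ladder restarted at the beginning of that block. By Lemma~\ref{Lclose}, the expected number of blocks that begin with no link closed is at most $2$.
\end{proof}

\subsection*{Step 3. Pivotal steps lengthen the ladder}

Let $\mathbf v_i$ be the marked state. For a step $u>t_0$, write $\mathbf v_0,\dots,\mathbf v_j$ for the states at time $u-1$, and form the \emph{split chain}
\[
\Phi_u(\mathbf v_0,0)\le\dots\le\Phi_u(\mathbf v_i,0)\ \le\ \Phi_u(\mathbf v_i,1)\le\dots\le\Phi_u(\mathbf v_j,1).
\]
Let it evolve after time $u$ under the same maps as the ladder. It has $i$ lower links, one middle link, and $j-i$ upper links. Three properties follow from the definition.
\begin{itemize}
\item The evolution of the split chain does not depend on $x_u$.
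\item If $x_u=0$, its lower links are links of the original ladder. If $x_u=1$, its upper links are.
\item One end of its middle link is $\mathbf z(t)$, and this link is not closed at time $t$ exactly when $u$ is pivotal at time $t$.
\end{itemize}
Let $\zeta_u\ge u$ be the first time that a link of the split chain is closed. Call $u$ \emph{open at time $t$} if $u\le t<\zeta_u$. An open step is pivotal, and its split chain is a $(j+1)$-ladder. Let $W(t)$ be the number of steps open at time $t$, and let $W^*$ be its maximum over allowed times.

\begin{lemma}\label{Lopen}
$\E V^*\le3+4\,\E W^*$.
\end{lemma}

\begin{proof}
Let $\mathcal E_u^0$ be the event that $u\le\zeta$, that $\zeta_u\le t_0+2^r$, and that a lower link of the split chain is closed at time $\zeta_u$. Define $\mathcal E_u^1$ in the same way with an upper link. If $u$ is pivotal but not open at an allowed time, one of these events occurs. Hence
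\[
V^*\le W^*+\sum_u\bigl(\mathbf 1_{\mathcal E_u^0}+\mathbf 1_{\mathcal E_u^1}\bigr).
\]
The event $\{u\le\zeta\}$ is determined before step $u$. So both events are independent of $x_u$, and $\P(\mathcal E_u^x)\le3\,\P(\mathcal E_u^x,\ x_u=x)$ for $x=0,1$.

Suppose that $\mathcal E_u^x$ occurs and $x_u=x$. The closed link then belongs to the original ladder, so $u\le\zeta\le\zeta_u\le t_0+2^r$. Either $u=\zeta$, or $u$ is open at the allowed time $\zeta-1$. There are at most $1+W^*$ such steps $u$. Therefore $\E V^*\le\E W^*+3(1+\E W^*)$.
\end{proof}

\begin{lemma}\label{Lrec}
For $0\le j<n$ and all $r$,
\begin{equation}\label{rec}
K_j(r)\le32\sum_{\rho=0}^{r}(r-\rho+1)\,K_{j+1}(\rho).
\end{equation}
\end{lemma}

\begin{proof}
Write $K=K_j(r)$, and divide $(t_0,t_0+2^r]$ into dyadic intervals. Let $I$ be one of length $2^{\rho+1}$, where $0\le\rho<r$, with earlier half $I'$ and later half $I''$. Let $Y_I$ be the largest $y$ such that, at some allowed time, both halves contain at least $y$ open steps. At any allowed time, descend from the whole interval to a single step, always entering a half with the larger number of open steps. This gives
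\begin{equation}\label{descent}
W^*\le1+\sum_{\rho<r}\ \max_{|I|=2^{\rho+1}}Y_I .
\end{equation}

Fix $I$ and $y>0$. Put $K'=K_{j+1}(\rho)$, and let $t'$ be the last step of $I'$. Suppose that $t'<\zeta$ and that $u\in I'$ is open at time $t'$. Its split chain at time $t'$ is a $(j+1)$-ladder, determined by the history up to $t'$. Mark the state $\mathbf z(t')$ in it. Call $u$ \emph{heavy} if this ladder, started at $t'$ with horizon $2^\rho$, has $V^*\ge y$. By Lemma~\ref{Ltail}, the conditional probability that $u$ is heavy is at most $2^{1-y/(2K')}$. The expected number of candidates $u$ is at most $K$, since they are pivotal at the allowed time $t'$.

If $Y_I\ge y$, then both halves contain at least $y$ open steps at some allowed time $t\in I''$. Indeed, a later time can be replaced by the last step of $I$. The open steps of $I''$ are pivotal for $\mathbf z$ at time $t$. Hence every step of $I'$ that is open at time $t$ is heavy, and there are at least $y$ heavy steps. Markov's inequality gives
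\[
\P(Y_I\ge y)\le\frac Ky\,2^{1-y/(2K')}.
\]
There are $2^{r-\rho-1}$ intervals of this length. With $\lambda=2(r-\rho+1)\ge4$, we obtain
\begin{align*}
\E\max_{|I|=2^{\rho+1}}Y_I
&\le2\lambda K'+2^{r-\rho-1}\int_{2\lambda K'}^\infty\frac Ky\,2^{1-y/(2K')}\,dy\\
&\le2\lambda K'+2^{r-\rho-1-\lambda}K
=4(r-\rho+1)K'+2^{-(r-\rho)-3}K .
\end{align*}
Summing in Eq.~\eqref{descent} and using Lemma~\ref{Lopen} yields
\[
K\le8+16\sum_{\rho<r}(r-\rho+1)K_{j+1}(\rho)+K/2 .
\]
Since $K$ is finite and $K_{j+1}(r)\ge1$, Eq.~\eqref{rec} follows.
\end{proof}

\subsection*{Step 4. Solving the recursion}

Put $\chi_j=(j/n)^2$ and $C_*=256\cdot2^{3C_1}$. Define $a_n=2$ and $a_j=C_*\chi_{j+1}^{-2}a_{j+1}$ for $0\le j<n$. We claim that
\begin{equation}\label{ind}
K_j(r)\le a_j2^{\chi_jr}\qquad(1\le j\le n,\ r\ge0).
\end{equation}
For $j=n$ this follows from $K_n(r)\le1+2^r$. Suppose that it holds for $j+1$. Since $1-2^{-\chi}\ge\chi/2$ on $[0,1]$, Eq.~\eqref{rec} gives
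\begin{equation}\label{onestep}
K_j(r)\le32\,(1-2^{-\chi_{j+1}})^{-2}a_{j+1}2^{\chi_{j+1}r}\le128\,\chi_{j+1}^{-2}a_{j+1}2^{\chi_{j+1}r}.
\end{equation}
For $j\ge1$, Lemma~\ref{Ltail} gives $K_j(r)\le2K_j(\min(r,r_j))$. Also,
\[
(\chi_{j+1}-\chi_j)\,r_j\le\frac{3j}{n^2}\cdot\frac{C_1N}j\le3C_1 .
\]
Applying Eq.~\eqref{onestep} at $\min(r,r_j)$ therefore proves Eq.~\eqref{ind}. For $j=0$, Eq.~\eqref{onestep} and $\chi_1r_1\le C_1$ give
\begin{equation}\label{K0}
K_0(r_1)\le a_0=2\,C_*^n\,(n^n/n!)^4\le2\,(C_*e^4)^n .
\end{equation}

Finally, consider the process of Step~1. Cut $(0,t]$ into blocks of $2^{r_1}$ steps, working backwards from $t$; the earliest block may be shorter. By Lemma~\ref{Lclose}, each full block sends the all-$B$ and all-$A$ states to the same state with probability at least $1/2$, independently of the other blocks. By monotonicity, such a block sends all states to the same state. A step that is pivotal at time $t$ must be pivotal at the end of its own block, and no later block can be of this kind. Hence $\E V(t)\le K_0(r_1)\sum_{l\ge0}2^{-l}$. With Eq.~\eqref{K0}, this proves Eq.~\eqref{goal} and the theorem. \qed

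\section*{Proof of Corollary~\ref{C1}}

Condition on the sequence of networks, and start from uniformly random options. Let $p$ be the rule~\eqref{rule} with $\eps=0$. Under $p$ we have $\E f_A=1/2$ at all times. Changing $s_j$ changes $p_i$ by at most $J_{ij}$, and $\sum_iJ_{ij}\le\Theta$ because the network is undirected. So (C1)--(C3) hold with $\kappa=(1-\tanh\Theta)/2$ and $\Gamma=\Theta$. The rule with $\eps>0$ differs from $p$ by at most $\bar h\eps/2$, and Theorem~\ref{T2} gives the first bound.

For $\Theta<1$, couple the two processes monotonically. Let $e_i(t)$ be the probability that they differ at individual $i$. With the couplings of the current network,
\[
e_i(t+1)\le\Bigl(1-\frac1N\Bigr)e_i(t)+\frac1N\Bigl(\sum_jJ_{ij}e_j(t)+\frac{\bar h\eps}2\Bigr).
\]
By induction, $e_i(t)\le\bar h\eps/(2(1-\Theta))$, which gives the second bound. The stationary statements follow by letting $t\to\infty$. \qed

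\section*{Proof of Theorem~\ref{T3}}

We first build an ideal circuit that detects a small bias. We then show that two alternating networks simulate it. Notation introduced in the proof of Theorem~\ref{T2} is no longer in force.

\subsection*{Step 1. An ideal circuit}

A \emph{circuit} has nodes with values in $\{0,1\}$, divided into classes 1 and 2. Class 1 consists of \emph{coins}, \emph{references} and \emph{gates}. Class 2 consists of gates only. Each gate has an odd number of input wires from the other class, with repetitions allowed. A \emph{cycle} is a phase 2 followed by a phase 1. In phase $\delta$, each gate of class $\delta$ takes the majority value of its inputs, and the nodes of the other class keep their values. In phase 1, each coin is also redrawn independently. A fair coin equals $1$ with probability $1/2$, and a biased coin with probability $1/2+\eps$. All these operations are monotone.

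\begin{lemma}\label{Lcirc}
For each $\eta\in(0,1)$ there are constants $F,C_2$ such that, for all $0<\eps<1/4$ and all integers $Q\ge C_2\log(1/\eps)$, there is a circuit with the following properties.
\begin{itemize}
\item[(a)] It has $Q$ gates and at most $\eta Q$ other nodes. It has at most $F$ references, and each node meets at most $F$ wires.
\item[(b)] Let the references be independent fair bits that are held fixed, and let all other nodes start at $0$. After any number $H\ge Q+\eps^{-C_2}$ of cycles, the expected number of class-2 gates with value $1$ is at least $(1-\eta)Q$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The cascade.} Let $l_0=u_0$ be the value of one biased coin. Stage $j\ge1$ has a fair coin $x_j$ and three registers, which are updated in each cycle from the previous values by
\begin{equation}\label{cascade}
y_j\leftarrow\operatorname{maj}(l_{j-1},u_{j-1},y_j),\qquad
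l_j\leftarrow l_{j-1}\wedge y_j\wedge x_j,\qquad
u_j\leftarrow u_{j-1}\vee y_j\vee x_j .
\end{equation}
Read $(l_j,u_j)=(1,1)$ as an $A$-token, $(0,0)$ as a $B$-token, and $(0,1)$ as no token. One token enters per cycle, and tokens advance one stage per cycle. A token that disagrees with the memory $y_j$ overwrites it and disappears. A token that agrees passes stage $j$ with probability $1/2$, and otherwise disappears. Tokens never overtake one another, and different tokens use different coin values. We may therefore process them one at a time.

For $X\in\{A,B\}$, let $\nu_j^X>0$ be the long-run fraction of all tokens that have type $X$ and pass stage $j$. Every token is said to pass stage $0$. Just after an $A$-token passes stage $j$, we have $y_1=\dots=y_j=1$. These events thus form a renewal sequence with mean gap $1/\nu_j^A$.

Let $E_j^A$ be the expected number of tokens needed for such an event, starting from $y_1=\dots=y_j=0$. Define $E_j^B$ symmetrically. From this start, the first $A$-token to pass stage $j-1$ overwrites $y_j$ and leaves $y_1=\dots=y_j=1$. The same holds for $B$ with the values exchanged. Hence
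\[
E_0^X=1/\nu_0^X,\qquad E_j^X=E_{j-1}^X+1/\nu_j^X .
\]
The memory $y_{j+1}$ records the type of the last token to pass stage $j$. So it changes in each direction with long-run frequency $\psi_j=1/(E_j^A+E_j^B)$. Each change absorbs one token, and half of the other tokens pass. Therefore
\begin{equation}\label{flux}
\nu_{j+1}^X=\tfrac12(\nu_j^X-\psi_j).
\end{equation}
It follows that $\nu_j^A-\nu_j^B=2^{1-j}\eps$ and $\nu_{j+1}^X\le\nu_j^X/2$. The latter gives $1/\nu_j^X\le E_j^X\le2/\nu_j^X$, so
\begin{equation}\label{psi}
\frac12\cdot\frac{\nu_j^A\nu_j^B}{\nu_j^A+\nu_j^B}\le\psi_j\le\frac{\nu_j^A\nu_j^B}{\nu_j^A+\nu_j^B}\le\frac{\nu_j^A}2 .
\end{equation}
Put $\mu_j=(\nu_j^A-\nu_j^B)/(\nu_j^A+\nu_j^B)$. Equations~\eqref{flux} and~\eqref{psi} give
\[
\mu_0=2\eps,\qquad \mu_{j+1}\ge\frac{4\mu_j}{3+\mu_j^2},\qquad \nu_j^A\ge\frac{4^{-j}}2 .
\]
The bias $\mu_j$ grows by a fixed factor as long as $\mu_j\le0.999$. Hence some $R=O(\log(1/\eps))$ satisfies $\nu_R^B\le10^{-3}\nu_R^A$. We keep $R+1$ stages and use $y_{R+1}$ as the output.

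Consider any $H_0=\lceil40/\nu_R^A\rceil\le\eps^{-O(1)}$ consecutive tokens, with arbitrary memory contents before them. By monotonicity and Markov's inequality, an $A$-token among them passes stage $R$, except with probability $E_R^A/H_0\le1/20$. After the first such token, $y_1=\dots=y_{R+1}=1$. By comparison with the stationary memory, each later token is a $B$-token passing stage $R$ with probability at most $\nu_R^B$. Since $H_0\nu_R^B<1/20$, the output after these $H_0$ tokens is $1$ with probability at least $0.9$.

\emph{Majority gates.} Write each update in Eq.~\eqref{cascade} as an OR of ANDs. Compute the ANDs by class-2 gates and the ORs by class-1 gates, which serve as the registers. Take two references $r_0,r_1$. Realize an AND of $d$ inputs as the majority of these inputs and $d-1$ wires carrying $r_0$. Realize an OR in the same way with $r_1$. The reference values reach the stages along two paths of one-input gates of alternating class. This takes $O(R)$ cycles and keeps the number of wires at each node bounded.

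If $(r_0,r_1)=(0,1)$, the circuit follows Eq.~\eqref{cascade}. If $(r_0,r_1)=(1,0)$, AND and OR are exchanged. As majority is self-dual, this only exchanges the roles of $l_j$ and $u_j$. If $(r_0,r_1)=(1,1)$, the output is at least as large as in the first case. So, at each time after $\eps^{-O(1)}$ cycles, the output is $1$ with probability at least $\frac34\cdot0.9>\frac23$.

\emph{Broadcast.} Take an odd number of independent copies, each with its own coins and references, and feed their outputs to one class-2 gate. A number of copies depending only on $\eta$ makes this gate equal to $1$ with probability at least $1-\eta/2$. So far $O(\log(1/\eps))$ nodes are used. Arrange the remaining gates as a tree of one-input gates that copy this value. The tree is a path of alternating class, with leaves added so that each class-1 gate feeds $\lceil4/\eta\rceil$ class-2 gates. It is cut off when the total number of gates is $Q$. For large $C_2$, it contains at least $(1-\eta/2)Q$ class-2 gates, and its delay is at most $Q$ cycles. This proves (a) and (b).
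\end{proof}

\subsection*{Step 2. Estimates for one community}

A \emph{cell} of size $\ell$ with self-coupling $\vartheta$ is a set of $\ell$ individuals with $J_{ij}=\vartheta/\ell$ between distinct members. Its mean opinion is $m=\ell^{-1}\sum_i\sigma_i$. The \emph{field} on a member is the rest of the argument of $\tanh$ in Eq.~\eqref{rule}. From now on time is continuous, and each individual revises at rate one.

\begin{lemma}\label{Ldrift}
Let a cell have self-coupling $\vartheta\ge0$ and constant field $g$. Suppose that $\tanh(\vartheta m+g)>m$ on $[a,b]$, where $-1\le a<b<1$. There is $c>0$, depending only on $\vartheta,g,a,b$, such that the following hold for each sufficiently large constant $t_*$ and all large $\ell$.
\begin{itemize}
\item[(i)] If $m(0)\ge a$, then $\P(m(t_*)<b)\le e^{-c\ell}$.
\item[(ii)] If $m(0)\ge b$, then $\P(\min_{t\le T}m(t)<a)\le(1+T)e^{-c\ell}$ for all $T$.
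\end{itemize}
By monotone coupling, the same bounds hold if the field varies but stays at least $g$.
\end{lemma}

\begin{proof}
The process $m$ jumps by $\pm2/\ell$ at total rate at most $\ell$. Its drift is $\tanh(\vartheta m+g)-m+O(1/\ell)$. This is at least some $d\in(0,1)$ while $m$ lies in a slightly larger interval $[a',b']$, with $a'<a$ and $b<b'<1$. Put $\lambda=d/8$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we see that $\exp(-\lambda\ell(m(t)-dt/2))$ is a supermartingale until $m$ leaves $[a',b']$.

Each excursion below $b$ therefore falls below $a$ with probability at most $e^{-\lambda\ell(b-a)+2\lambda}$. The expected number of excursions that begin by time $T$ is at most $\ell T$. This proves (ii). Starting from $m(0)\ge a$, the process falls below $a'$ before reaching $b'$ with probability at most $e^{-\lambda\ell(a-a')}$. It stays in $[a',b']$ until time $8/d$ with probability at most $e^{-2\lambda\ell}$. Once it has reached $b'$, the argument for (ii) keeps it above $b$ until any constant time $t_*\ge8/d$. This proves (i).
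\end{proof}

We now fix constants. Choose $\theta\in(1,\Theta)$ and $\eta\in(0,1)$ such that
\begin{equation}\label{margin}
\tfrac12(1-\eta)^2(1+m_\theta-2\eta)>\tfrac12+\alpha .
\end{equation}
Take $F,C_2$ from Lemma~\ref{Lcirc}. Choose $0<\xi\le\min(\eta,m_\theta/(4F))$ so small that $m_\theta+2\xi<1$ and
\[
\varrho:=\theta\operatorname{sech}^2\bigl(\theta(m_\theta-3\xi)\bigr)<1 .
\]
This is possible because $\tanh(\theta m)$ has slope less than one at $m_\theta$. Put $b=m_\theta-\xi$. Choose $g_0\in(0,\Theta-\theta)$ such that $\tanh(\theta m-g_0)>m$ on $[b-\xi,b]$ and on $[-1,-m_\theta-\xi]$. Let $c_1\le1$ be a constant for which Lemma~\ref{Ldrift}(ii) holds, with $\vartheta=\theta$ and $g=-g_0$, on both $[b-\xi,b]$ and $[-m_\theta-2\xi,-m_\theta-\xi]$.

For a cell of size $\ell$ with self-coupling $\theta$ and zero field, define
\[
\varphi_\ell(\tau)=\P\bigl(m(\tau)\ge b\mid m(0)=-1\bigr).
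\]

\begin{lemma}\label{Liso}
There is $C_3\ge1$ such that the following hold for cells with self-coupling $\theta$ and large size $\ell$.
\begin{itemize}
\item[(a)] $\varphi_\ell(\tau)\le\min\{1/2,\ (1+\tau)e^{-c_1\ell}\}$ for all $\tau$, and $\varphi_\ell(\tau)\ge1/3$ for $\tau\ge e^{C_3\ell}$.
\item[(b)] Let $0<\eps\le\ell^{-2}$, and let the field be at least $\beta\eps/2$. For $\tau\ge e^{C_3\ell}$ and any initial state, $\P(m(\tau)\ge b)\ge\frac12+\eps-e^{-c\ell}$.
\item[(c)] Fix $a\in(0,b)$, and let the field be nonnegative. If $m(0)\ge a$ and $\tau\ge\ell$, then $\P(m(\tau)\ge b)\ge1-\varphi_\ell(\tau)-e^{-c\ell}$.
\end{itemize}
Here $c>0$ may depend on $a$, but not on $\ell$, $\tau$ or $\eps$.
\end{lemma}

\begin{proof}
Let the field be a constant $h\ge0$. In a unit of time, with probability at least $((1-\tanh\theta)/(2e))^\ell$, every member revises once and draws a uniform number so small that it adopts $A$ whatever the state. So, for large $C_3$, the law at any time $\tau\ge e^{C_3\ell}$ is within $e^{-\ell}$ of the stationary law. That law is proportional to $\exp(\theta\ell m^2/2+h\ell m)$.

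(a) At $h=0$ the stationary probability of $m\ge b$ lies between $1/2-e^{-c\ell}$ and $1/2$. This gives the lower bound. By monotone coupling it also gives $\varphi_\ell\le1/2$. The other upper bound is Lemma~\ref{Ldrift}(ii) on $[b-\xi,b]$, with the options exchanged.

(b) We may take $h=\beta\eps/2$. Since $h\ell\to0$, the stationary probability of $|m|<b$ is still exponentially small. The stationary odds of $m\ge b$ against $m\le-b$ are at least $e^{2h\ell b}$. Finally, $\frac12\tanh(h\ell b)\ge\eps$ for large $\ell$.

(c) We may take $h=0$. Couple the cell monotonically with a copy started at $m=1$. By Lemma~\ref{Ldrift}, the lower copy satisfies $m\ge b-\xi$ throughout $[t_*,\ell]$, except with exponentially small probability. Let $Z$ be the number of members at which the copies differ. While the lower bound holds, a revising member ends up different in the two copies with probability at most $\varrho Z/\ell$. So the drift of $Z$ is at most $-(1-\varrho)Z$, and the copies coincide by time $\ell$, except with exponentially small probability.

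For the upper copy, $\P(m(\tau)\le-b)=\varphi_\ell(\tau)$ by symmetry. Moreover, $|m|$ is a continuous-time birth--death chain started from its top state. It therefore dominates its stationary law, and $\P(|m(\tau)|<b)\le e^{-c\ell}$.
\end{proof}

\subsection*{Step 3. The two networks and their durations}

Put $\Lambda=\lceil4C_3/c_1\rceil$. For a small constant $w>0$, put $g_1=wm_\theta/2$ and $a_0=g_1^{1/3}/2$. Choose $w$ so small that $F\Lambda^2w\le g_0$, that $2a_0\le\min(1/2,\,b-\xi)$, and that
\begin{align}
\tanh(\theta m-F\Lambda^2w)&>m\qquad\text{on }[a_0,b],\label{hard}\\
\tanh(m+g_1)&>m\qquad\text{on }[-1,2a_0].\label{soft}
\end{align}
For Eq.~\eqref{hard}, note that $\theta m-\operatorname{artanh}m$ is concave on $[0,1)$. Its minimum on $[a_0,b]$ is thus of order $w^{1/3}$, which is much larger than $w$. Equation~\eqref{soft} holds because $\operatorname{artanh}m-m$ is nonpositive for $m\le0$ and less than $m^3$ for $0<m\le1/2$.

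Let $n=\lceil\sqrt N\rceil$, $Q=\lfloor(1-\eta)N/(\Lambda^2n)\rfloor$, and $\eps=e^{-c_*\sqrt N}$. The small constant $c_*$ is chosen last, and will satisfy $C_2c_*\sqrt N\le Q$. Take the circuit of Lemma~\ref{Lcirc}. Represent each coin by a cell of size $n$, each reference by a cell of size $\Lambda n$, and each gate by a cell of size $\Lambda^2n$. This uses at most $(1+\eta)Q\Lambda^2n\le N$ individuals. The others are isolated. Define $G_\delta$, for $\delta=1,2$, by the following couplings.
\begin{itemize}
\item Gates of class $\delta$ have self-coupling $1$. All other cells have self-coupling $\theta$.
\item Each input wire of a class-$\delta$ gate, coming from a cell of size $\ell$, adds $w/\ell$ to $J_{ij}=J_{ji}$ for every $i$ in that cell and every $j$ in the gate.
\end{itemize}
A wire contributes $w$ times the mean opinion of its source to the field on the gate. The total field that wires exert back on a source is at least $-F\Lambda^2w$. Row sums of $J$ are at most $\theta+g_0<\Theta$, so all weighted degrees are less than $D$. Coin and reference cells have no outside links in $G_1$. We restore connectedness at the end.

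Let $0<\gamma<c_1/2$ be a constant to be chosen below. Put $T_2=e^{c_1n/4}$. Choose $T_1\in[e^{c_1\Lambda n/2},\,e^{C_3\Lambda n}]$ such that
\begin{equation}\label{tune}
\E\,\varphi_{\Lambda n}(\tau)=e^{-\gamma n}\qquad\text{when $\tau$ is exponential with mean $T_1$.}
\end{equation}
Such a value exists for large $N$ by continuity. Indeed, by Lemma~\ref{Liso}(a), the left side is at most $2e^{-c_1\Lambda n/2}$ at the lower end of the range and at least $1/(3e)$ at the upper end.

Set $t_\delta=1+NT_\delta$. With two networks, visits to $G_1$ and $G_2$ alternate, and a visit to $G_\delta$ lasts a geometric number of steps with mean $t_\delta$. Such a visit has the same effect as running the continuous-time dynamics for an independent exponential time with mean $T_\delta$, followed by one extra revision. We call the continuous part a \emph{phase $\delta$}. Whether a step is the last of its visit is independent of the current state. Hence the stationary law of the state, given that the network is $G_1$, is the stationary law of the state at the end of phase 1. Since $t_1/(t_1+t_2)\to1$, it suffices to estimate $f_A$ at the end of phase 1.

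\subsection*{Step 4. The networks simulate the circuit}

Call a phase of length $\tau$ \emph{regular} if
\[
n\le\tau\le e^{c_1n/2}\quad\text{(phase 2)},\qquad e^{C_3n}\le\tau\le e^{2C_3\Lambda n}\quad\text{(phase 1)}.
\]
Since $c_1\Lambda\ge4C_3$, the probability that a phase is not regular is exponentially small in $n$, uniformly over the range of $T_1$.

Run the ideal circuit alongside the population, with one change: in a phase 1 of length $\tau$, each reference flips independently with probability $\varphi_{\Lambda n}(\tau)$. Say that the population \emph{supports} the circuit if the cell of every node with value $1$ has $m\ge a_0$.

\begin{lemma}\label{Lsim}
There is $c_2>0$, independent of $\gamma$ and $c_*$, such that for large $N$ the population and the circuit can be coupled as follows. Suppose that the population supports the circuit at the start of a phase $\delta$. Then, except with probability $e^{-c_2n}$, every node with value $1$ at the end of the phase has $m\ge2a_0$, and those not of class $\delta$ have $m\ge m_\theta-2\xi$.
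\end{lemma}

\begin{proof}
Condition on the past and on the length $\tau$, which we may assume regular. There are $O(n)$ cells, so an exponentially small failure probability for each cell suffices. The terms $h_i$ are nonnegative, and we discard them except for coins.

\emph{Nodes not of class $\delta$.} These cells have self-coupling $\theta$ and field at least $-F\Lambda^2w\ge-g_0$. By Lemma~\ref{Ldrift}(i), they all have $m\ge-m_\theta-\xi$ at a constant time $t_*$. By Eq.~\eqref{hard}, those with value $1$ have $m\ge b$ at that time. Lemma~\ref{Ldrift}(ii) then gives, throughout $[t_*,\tau]$,
\begin{equation}\label{held}
m\ge-m_\theta-2\xi\quad\text{for value $0$},\qquad m\ge m_\theta-2\xi\quad\text{for value $1$}.
\end{equation}
The failure probability in this last step is at most $(1+e^{c_1n/2})e^{-c_1n}$ in phase 2. In phase 1 these cells are all gates, so it is at most $(1+e^{2C_3\Lambda n})e^{-c_1\Lambda^2n}$. Both are exponentially small.

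\emph{Gates of class $\delta$.} Suppose that a gate has $d\le F$ input wires, a majority of which carry the value $1$. While Eq.~\eqref{held} holds, its field is at least
\[
w\Bigl[\frac{d+1}2(m_\theta-2\xi)-\frac{d-1}2(m_\theta+2\xi)\Bigr]=w(m_\theta-2d\xi)\ge g_1 .
\]
During the last $t_*$ units of the phase, couple this cell with a separate cell that has self-coupling $1$ and field $g_1$, and starts at $m=-1$. On the event~\eqref{held}, the gate dominates the separate cell. By Eq.~\eqref{soft} and Lemma~\ref{Ldrift}(i), the separate cell ends with $m\ge2a_0$, except with exponentially small probability.

\emph{Coins and references in phase 1.} These cells evolve independently of one another. Each ends with $m\ge b$ with probability at least that of its ideal node taking the value $1$, less an exponentially small error. For coins this is Lemma~\ref{Liso}(b). For a reference with value $1$ it is Lemma~\ref{Liso}(c) with $a=a_0$. For a reference with value $0$ it follows from monotone coupling and the definition of $\varphi_{\Lambda n}$. Couple each ideal value maximally with the indicator of $m\ge b$, independently for different cells. The ideal values then have the prescribed conditional law, and a value $1$ occurs together with $m<b$ only with exponentially small probability.
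\end{proof}

The extra revision after a phase changes a mean opinion by at most $2/n\le a_0$. So, when Lemma~\ref{Lsim} succeeds, the population supports the circuit at the start of the next phase.

\subsection*{Step 5. Conclusion}

Put $\gamma=\min(c_1,c_2)/4$, $M=\lceil e^{2\gamma n}\rceil$ and $H=\lceil e^{\gamma n/2}\rceil$. Since $Q$ is of order $\sqrt N$, we can choose $c_*>0$ such that $Q\ge C_2\log(1/\eps)$ and $H\ge Q+\eps^{-C_2}$ for large $N$.

Start the population in any state at the beginning of a phase 2, and start all ideal nodes at $0$. The population supports the circuit trivially. Run $M+H$ cycles. Lemma~\ref{Lsim} succeeds in every phase, except with probability $2(M+H)e^{-c_2n}=o(1)$.

Let $\tau_1,\dots,\tau_M$ be the lengths of the first $M$ phases of type 1. Given these lengths, the ideal references after $M$ cycles are independent, and each equals $1$ with probability
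\[
\frac12-\frac12\prod_{l=1}^M\bigl(1-2\varphi_{\Lambda n}(\tau_l)\bigr).
\]
The product is nonnegative, and by Eq.~\eqref{tune} its mean is $(1-2e^{-\gamma n})^M=o(1)$. The probability that any reference flips during the last $H$ cycles is at most $FHe^{-\gamma n}=o(1)$. Thus, up to an error $o(1)$ in total variation, the references are independent fair bits that stay fixed during the last $H$ cycles. They are also independent of the ideal coins.

Resetting all other ideal nodes to $0$ after cycle $M$ can only lower later values. By Lemma~\ref{Lcirc}(b), the expected final number of class-2 gates with value $1$ is at least $(1-\eta-o(1))Q$. The last phase is a phase 1, so Lemma~\ref{Lsim} gives $m\ge m_\theta-2\xi$ in each of these cells. At the end of that phase,
\[
\E f_A\ge(1-\eta)\,\frac{Q\Lambda^2n}N\cdot\frac{1+m_\theta-2\xi}2-o(1)\ge\frac12(1-\eta)^2(1+m_\theta-2\eta)-o(1).
\]
This holds for every initial state, so it holds in stationarity. By Step~3 and Eq.~\eqref{margin}, $\langle f_A\rangle>1/2+\alpha$ for large $N$.

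Finally, add a small positive weight to every pair of individuals in both networks. They become connected, and their weighted degrees stay below $D$. For fixed $N$ the stationary law is continuous in the weights, so the strict inequality persists if the added weight is small enough. Monotonicity in $\eps$ extends it to all $\eps\in[e^{-c_*\sqrt N},\Pi]$. The durations satisfy $t_1,t_2\le e^{C\sqrt N}$ by construction. \qed

\begin{thebibliography}{99}

\bibitem{LC} Y. Liu, X. Chen, Evolutionary dynamics of collective decision-making with local social influence on static and dynamic networks, arXiv:2607.27233 (2026).

\bibitem{CGH} M. C. Couto, S. Giaimo, C. Hilbe, Introspection dynamics: a simple model of counterfactual learning in asymmetric games, New J. Phys. 24 (2022) 063010.

\bibitem{Blume} L. E. Blume, The statistical mechanics of strategic interaction, Games Econ. Behav. 5 (1993) 387--424.

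\bibitem{SMP} Q. Su, A. McAvoy, J. B. Plotkin, Strategy evolution on dynamic networks, Nat. Comput. Sci. 3 (2023) 763--776.

\bibitem{HC} M. E. Hellman, T. M. Cover, Learning with finite memory, Ann. Math. Statist. 41 (1970) 765--782.

\bibitem{OH} J. A. Owen, J. M. Horowitz, Size limits sensitivity in all kinetic schemes, arXiv:2112.07777 (2021).

\bibitem{Mit} A. Yu. Mitrophanov, Sensitivity and convergence of uniformly ergodic Markov chains, J. Appl. Probab. 42 (2005) 1003--1014.

\bibitem{BV} J. Brody, E. Verbin, The coin problem and pseudorandomness for branching programs, in: Proc. IEEE Symposium on Foundations of Computer Science, 2010.

\bibitem{St} J. Steinberger, The distinguishability of product distributions by read-once branching programs, in: Proc. IEEE Conference on Computational Complexity, 2013.

\bibitem{BGZ} M. Braverman, S. Garg, O. Zamir, Tight space complexity of the coin problem, Electronic Colloquium on Computational Complexity, TR21-083 (2021).

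\bibitem{Ros} B. Rossman, The average sensitivity of bounded-depth formulas, Comput. Complexity 27 (2018) 209--223.

\bibitem{vN} J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in: Automata Studies, Princeton University Press, 1956, pp. 43--98.

\bibitem{KL} R. W. Keyes, R. Landauer, Minimal energy dissipation in logic, IBM J. Res. Dev. 14 (1970) 152--157.

\bibitem{MZYZ} F. Machado, Q. Zhuang, N. Y. Yao, M. P. Zaletel, Absolutely stable time crystals at finite temperature, Phys. Rev. Lett. 131 (2023) 180402.

\bibitem{Ellis} R. S. Ellis, Entropy, Large Deviations, and Statistical Mechanics, Springer, 1985.

\end{thebibliography}

\end{document}
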